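# Optimal extrapolation of pseudo-symmetric proximal coordinate descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent can be accelerated by alternating forward and backward passes and extrapolating the iterates. For Anderson extrapolation on a quadratic with Hessian $H$, Bertrand and Massias obtained a Chebyshev rate that loses a factor $\sqrt{\kappa(H)}$ at every restart. With a nonsmooth penalty, their rate is known only after support identification. We show that the factor cannot be dropped for their online scheme, which can diverge. We then extrapolate each coordinate inside the pass, at the cost of a few scalar operations. The resulting method attains the exact Chebyshev bound in objective value, with no factor $\sqrt{\kappa(H)}$, for every separable convex penalty and every feasible starting point. A lower bound matches it, including the constant, for every number of passes.

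## 1 Introduction

Proximal coordinate descent is a standard solver for a convex quadratic plus a separable penalty. Examples include the Lasso, the elastic net and box-constrained SVM duals. With randomly sampled coordinates, accelerated rates are known in expectation (Lin et al., 2014; Fercoq and Richtárik, 2015). A fixed order is common in practice, although its worst case can be much slower (Sun and Ye, 2021).

Bertrand and Massias (2021) studied the *pseudo-symmetric* order $1,\dots,p,p,\dots,1$. Their main result is an accelerated rate for Anderson extrapolation on quadratics, expressed through the spectral radius $\rho$ of the iteration matrix. It contains a factor $\sqrt{\kappa(H)}$, which they suggested comes from the proof. Bertrand et al. (2022, Prop. 13) extended the bound, with the same factor, to piecewise quadratic problems near a nondegenerate solution.

Without a penalty, Chebyshev iteration and preconditioned conjugate gradient avoid this factor (Golub and Varga, 1961; Young, 1971). The difficulty is that a penalty makes the pass nonlinear. The unaccelerated rate $\rho$ survives: see Gladin and Ibodova (2026) for box constraints, and arXiv:2612.49630 for block-separable penalties. Li et al. (2019) accelerate symmetric passes when only one block is nonsmooth. Lin et al. (2023) accelerate a cyclic method with general separable penalties, at a rate governed by aggregate Lipschitz constants instead of $\rho$. The exactly optimal proximal method of Upadhyaya et al. (2026) uses full gradients. None of these results gives the Chebyshev rate in $\rho$ with a penalty on every coordinate.

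Our contributions are the following.

- We show that online Anderson extrapolation of pseudo-symmetric passes can diverge on a quadratic (Proposition 2). A bound without $\sqrt{\kappa(H)}$ therefore requires changing the algorithm.
- We give such a change and prove the exact Chebyshev bound, globally, for all separable convex penalties (Proposition 3, the main result). The bound is optimal (Proposition 4).
- We derive a local rate for nonquadratic data-fits, a fourth-root complexity under over-relaxation, and a version that does not need to know $\rho$ (Propositions 5–7).

**Notation.** For $A\succ0$, we write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. The spectral radius and condition number of $A$ are $\rho(A)$ and $\kappa(A)$. We set $\operatorname{prox}_g(x)=\arg\min_y g(y)+\frac12\|x-y\|^2$. A *pass* updates each coordinate once. A *double pass* is a forward pass followed by a backward pass.

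## 2 Extrapolation of pseudo-symmetric coordinate descent

### 2.1 Background

We consider

$$
\min_{x\in\mathbb R^p}F(x)=f(x)+g(x),\qquad f(x)=\tfrac12x^\top Hx+\langle b,x\rangle,\qquad g(x)=\sum_{j=1}^pg_j(x_j),\tag{1}
$$

where $H\succ0$ and each $g_j$ is proper, closed and convex. Let $x^*$ be the minimizer and $\Delta(x)=F(x)-F(x^*)$. Then $\frac12\|x-x^*\|_H^2\le\Delta(x)$, with equality when $g=0$.

For $g=0$, a double pass with steps $\omega/H_{jj}$, where $\omega\in(0,2)$, is an affine map. Call its iteration matrix $T_\omega$. Exact coordinate minimization is the case $\omega=1$. For $\rho\in(0,1)$, define $t,\theta,\zeta,\varepsilon_k$ by

$$
t=\tanh\theta=\sqrt{1-\rho},\qquad \zeta=\frac{1-t}{1+t}=e^{-2\theta},\qquad \varepsilon_k=\frac{2\zeta^k}{1+\zeta^{2k}}=\frac1{\cosh(2k\theta)}.
$$

Given iterates $x^{(0)},\dots,x^{(K)}$ separated by double passes, Anderson extrapolation returns

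$$
x_{\rm e}=\sum_{i=1}^Kc_ix^{(i)},\qquad c\in\arg\min_{\sum_i c_i=1}\Big\|\sum_{i=1}^Kc_i\big(x^{(i)}-x^{(i-1)}\big)\Big\|.\tag{2}
$$

The offline scheme applies (2) to all $k$ iterates. The online scheme restarts from $x_{\rm e}$ every $K$ double passes.

**Proposition 1** (Bertrand and Massias, 2021). *Let $g=0$, $\omega=1$, $\rho=\rho(T_1)$ and $B=(T_1-I)^\top(T_1-I)$. Then*

$$
\|x^{(k)}_{\rm off}-x^*\|_B\le\sqrt{\kappa(H)}\,\varepsilon_{k-1}\|x^{(0)}-x^*\|_B,
$$

$$
\|x^{(k)}_{\rm on}-x^*\|_B\le\big(\sqrt{\kappa(H)}\,\varepsilon_{K-1}\big)^{k/K}\|x^{(0)}-x^*\|_B.
$$

We quote this statement for comparison only. All proofs of our own results are in Appendix A.

### 2.2 Divergence of online Anderson extrapolation

The online bound gives convergence only when $K$ is large relative to $\log\kappa(H)$. Some restriction of this kind is necessary.

**Proposition 2** (Euclidean Anderson extrapolation). *Let $K\ge2$ and $\frac12<\lambda_1<\dots<\lambda_K=\rho<1$. There are a problem (1) with $g=0$, $p=2K$ and $\rho(T_1)=\rho$, and a point $x^{(0)}\ne x^*$, for which the online scheme with $\omega=1$ satisfies*

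$$
x^{(mK)}_{\rm on}-x^*=\chi^m\,(x^{(0)}-x^*)\quad\text{for all }m\ge0,\qquad\chi=\frac1{1-\prod_{i=1}^K(1-1/\lambda_i)}.
$$

For even $K$ we have $\chi>1$, so the iterates diverge. For odd $K$ we have $\chi>1/2$, whereas $\varepsilon_{K-1}\to0$. Hence $\sqrt{\kappa(H)}$ cannot be replaced by any function of $\rho$ alone.

Like Proposition 1, this concerns the scheme without an objective check. The construction is in the spirit of the prescribed GMRES convergence curves of Greenbaum et al. (1996).

### 2.3 Proposed algorithm

We move the extrapolation inside the pass. For a cycle of $N\ge1$ passes, set

$$
\tau_n=\tanh((N-n)\theta),\quad \nu_n=1-\tau_0\tau_n,\quad \alpha_n=1-\frac{\nu_{n-1}}{\nu_n},\quad\gamma_n=\frac1{1+t\tau_n},\quad\eta=\frac1{t\tau_0}.
$$

The weights $\nu_n$ increase from $\nu_0=\cosh^{-2}(N\theta)$ to $\nu_N=1$.

**Algorithm 1: the cycle $\mathcal C_N(x)$, with parameters $\rho$ and $\omega$.**

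Initialize $y=u=x$ and $h=0$. For $n=1,\dots,N$, visit $j=1,\dots,p$ if $n$ is odd, and $j=p,\dots,1$ if $n$ is even. At each visit, set $\sigma=\omega\eta\alpha_n/H_{jj}$ and perform

$$
\begin{aligned}
\xi&\leftarrow\operatorname{prox}_{\sigma g_j}\!\Big((1-\alpha_n)x_j+\alpha_n\big(u_j+(\omega-1)\rho\gamma_nh_j\big)-\sigma\nabla_jf(y)\Big),\\
z_j&\leftarrow x_j+(\xi-x_j)/\alpha_n,\\
x_j&\leftarrow\xi,\\
(u_j,h_j)&\leftarrow\big(z_j+\rho\gamma_nh_j,\ \gamma_n(u_j-z_j)\big)\qquad\text{(simultaneously)},\\
y_j&\leftarrow\nu_nx_j+(1-\nu_n)(u_j+\rho h_j).
\end{aligned}
$$

After pass $N$, return $x$.

**Algorithm 2: online version.**

Repeat $x\leftarrow\mathcal C_{2K}(x)$. Optionally, after each cycle, form the Anderson point (2) from that cycle's iterates and keep it if it lowers $F$.

The optional step is the safeguarded extrapolation of Bertrand and Massias. Our rate comes from Algorithm 1, and the safeguard preserves it.

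**Proposition 3** (Main result: separable convex $g$). *Consider any problem (1), any $\omega\in(0,2)$, and any $\rho\in(0,1)$ with $\rho\ge\rho(T_\omega)$. For every $N\ge1$ and $x^{(0)}\in\operatorname{dom}g$,*

$$
\Delta\big(\mathcal C_N(x^{(0)})\big)\le\frac{\Delta(x^{(0)})}{\cosh^2(N\theta)}.\tag{3}
$$

*Thus a single cycle of $k$ double passes gives*

$$
\sqrt{\Delta(x^{(k)})}\le\frac{2\zeta^k}{1+\zeta^{2k}}\sqrt{\Delta(x^{(0)})},\tag{4}
$$

*and Algorithm 2 gives, for every $K\ge1$ and every multiple $k$ of $K$,*

$$
\sqrt{\Delta(x^{(k)})}\le\Big(\frac{2\zeta^K}{1+\zeta^{2K}}\Big)^{k/K}\sqrt{\Delta(x^{(0)})}.\tag{5}
$$

*If $g=0$, $\omega=1$ and the optional step is omitted, then also*

$$
\|x^{(k)}-x^*\|_B\le\sqrt{\kappa(H)}\;\varepsilon_K^{k/K}\,\|x^{(0)}-x^*\|_B.\tag{6}
$$

With $\omega=1$ and $\rho=\rho(T_1)$, the number $\zeta$ is that of Proposition 1. Bounds (4) and (5) have no conditioning factor, and their degree is higher by one. They allow arbitrary separable convex penalties, with no nondegeneracy assumption or identification phase. Bound (6) gives the comparison in the original norm, where $\sqrt{\kappa(H)}$ is now paid only once.

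**Remark.** Two special cases are known. For $N=1$, Algorithm 1 is an ordinary proximal pass, and for $\omega=1$ bound (3) is the unaccelerated rate cited in the introduction. For $g=0$, (4) is the classical bound for Chebyshev-accelerated symmetric SOR.

The coupling of $x,y,z$ follows the pattern of accelerated proximal methods (Nesterov, 2004; Fercoq and Richtárik, 2015). Horizon-dependent coefficients for contracting the objective gap appear in the gradient method ITEM-f (Kim et al., 2026). The new ingredient is an energy that alternates between the two triangular parts of $H$ (Lemma 10).

### 2.4 Optimality

Call a method *zero-respecting in the pseudo-symmetric order* if it starts at $0$, visits the coordinates in that order, and obeys the following rule. Coordinate $j$ of every queried or returned point stays zero until the method observes a nonzero value of $\nabla_jf$ during a visit to $j$.

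Memory, step sizes and adaptivity are unrestricted. When $g=0$ and the start is $0$, this class contains both Anderson schemes and Algorithms 1 and 2.

**Proposition 4** (Lower bound). *For every $\rho\in(0,1)$ and $N\ge1$, there is a problem (1) with $g=0$, $p=N+1$ and $\rho(T_1)=\rho$ on which the output $x$ of every such method after $N$ passes satisfies*

$$
\Delta(x)\ge\frac{\Delta(0)}{\cosh^2(N\theta)}.
$$

The instance is a variant of the chain of Nesterov (2004, Sec. 2.1). Propositions 3 and 4 together show that separable convex penalties do not change the optimal worst-case guarantee at all.

### 2.5 Generalization to nonquadratic data-fits and singular Hessians

Logistic regression has a nonquadratic data-fit, and an underdetermined Lasso has a singular Hessian. In both cases the rate holds locally. In this subsection, each cycle uses $\nabla^2_{jj}f$ at its starting point in place of $H_{jj}$.

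**Proposition 5** (Local rate). *Let $f$ be convex and $\mathcal C^2$, let $g$ be as in (1), and let $x^*$ minimize $f+g$. Suppose $H=\nabla^2f(x^*)$ has positive diagonal. Put*

$$
\mathcal S=\{j:-\nabla_jf(x^*)\notin\operatorname{int}\partial g_j(x_j^*)\}.
$$

*Assume $H_{\mathcal{SS}}\succ0$, and let $\rho\in(0,1)$ bound the spectral radius of the matrix $T_\omega$ built from $H_{\mathcal{SS}}$. Fix $N$ and $r\in(\cosh^{-2}(N\theta),1)$, and iterate $\mathcal C_N$ from a point close enough to $x^*$. Then the first cycle sets $x_j=x_j^*$ for all $j\notin\mathcal S$, and each later cycle multiplies $\Delta$ by at most $r$.*

Unlike Bertrand et al. (2022), we need no piecewise quadratic structure and no smoothness of $g$ on the support. Degenerate coordinates are allowed and belong to $\mathcal S$. Their result also covers some nonconvex penalties, which ours does not.

## 3 Parameter setting

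**Influence of $K$.** We have $\cosh(2K\theta)\ge\max\{\cosh^{2K}\theta,\ e^{2K\theta}/2\}$. The factor per double pass in (5) is therefore at most $\min\{\rho,\ 2^{1/K}\zeta\}$. Every $K$ gives convergence, and the factor tends to $\zeta$ as $K$ grows.

**Influence of $\omega$.** Proposition 3 transfers any estimate of $\rho(T_\omega)$ for linear systems to penalized problems. We illustrate this under a classical condition of Young (1971).

**Proposition 6** (Fourth-root complexity). *Rescale the coordinates so that $H$ has unit diagonal, and let $\mu$ be its smallest eigenvalue. Suppose its strictly lower triangular part has spectral norm at most $1/2$. Take $\omega=2/(1+\sqrt{2\mu})$ and $\rho=\omega/2$. Then, for every separable convex $g$ and every $\epsilon\in(0,1/2)$, Algorithm 1 multiplies $\Delta$ by at most $\epsilon$ in*

$$
N=\left\lceil\frac{\log(2/\sqrt\epsilon)}{\operatorname{arsinh}\big((2\mu)^{1/4}\big)}\right\rceil=O\big(\mu^{-1/4}\log(1/\epsilon)\big)
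$$

*passes.*

The standard guarantees for accelerated proximal gradient and accelerated randomized coordinate descent on this class are $O(\mu^{-1/2}\log(1/\epsilon))$ passes. The condition holds for the usual finite-difference Dirichlet Laplacian in lexicographic order, since the absolute row and column sums of its normalized lower triangle are at most $1/2$. The corresponding obstacle problems are therefore covered.

**Unknown $\rho$.** The ordinary pass $\mathcal C_1$ does not depend on $\rho$. Its decrease $\mathcal G(x)=F(x)-F(\mathcal C_1(x))$ can be used to test a guess. Fix $\delta\in(0,1/4]$, start with $\theta=1$ and $x=x^{(0)}\in\operatorname{dom}g$, and repeat:

1. Set $N=\lceil\log(3/\theta)/(\delta\theta)\rceil$ and compute $x'=\mathcal C_N(x)$ with $\rho=\cosh^{-2}\theta$.
2. If $\mathcal G(x')\le e^{-2(1-\delta)N\theta}\mathcal G(x)$, set $x\leftarrow x'$. Otherwise keep $x$ and set $\theta\leftarrow(1-\delta)\theta$.

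**Proposition 7** (Adaptive version). *Suppose $\rho_*=\rho(T_\omega)\ge1/2$, and let $\theta_*,\zeta_*$ be the associated parameters. After $n$ passes in total, including tests and rejected cycles,*

$$
\Delta(x)\le\frac{\zeta_*^{(1-3\delta)(n-n_0)}}{1-\rho_*}\,\Delta(x^{(0)}),\qquad n_0=1+\frac{2\log(4/\theta_*)}{\delta^2\theta_*}.
$$

Since $\cosh^{-2}(n\theta_*)\ge\zeta_*^n$, the exponent is within a factor $1-3\delta$ of the one in (3). If $\rho_*<1/2$, each ordinary pass already halves the gap.

**Computational overhead.** A coordinate update uses one partial derivative, one scalar prox and $O(1)$ further operations. Only one entry of $y$ changes, so for $H=A^\top A$ the product $Ay$ is maintained as in ordinary coordinate descent. Algorithm 1 stores the four vectors $x,y,u,h$, whatever the cycle length.

**Conclusion.** Extrapolating inside pseudo-symmetric passes gives the optimal Chebyshev bound for every strongly convex quadratic with a separable convex penalty. Our guarantee for nonquadratic data-fits is only local. The results are theoretical, and we make no claim about running times relative to safeguarded Anderson extrapolation on particular datasets.

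## A Proofs

### A.1 Proof of Proposition 3

Let $\Lambda$ be the diagonal part of $H$ and $L_\circ$ its strictly lower triangular part. Put

$$
D=(2/\omega-1)\Lambda\succ0,\qquad L=L_\circ+(1-1/\omega)\Lambda,
$$

so that $H=D+L+L^\top$. Let $L_n=L$ for odd $n$ and $L_n=L^\top$ for even $n$. In particular, $L_{n-1}=L_n^\top$.

The first lemma is classical. It is a form of the identity of Xu and Zikatanov (2002).

**Lemma 8.** *We have*

$$
\rho(T_\omega)=\max_{v\ne0}\frac{\|L^\top v\|_{D^{-1}}^2}{\|v\|_H^2+\|L^\top v\|_{D^{-1}}^2},
$$

*and the same formula holds with $L$ in place of $L^\top$. Hence, if $\rho\ge\rho(T_\omega)$, then $t^2\|L_nv\|_{D^{-1}}^2\le\rho\|v\|_H^2$ for all $n$ and $v$.*

*Proof.* Let $E=D+L=\Lambda/\omega+L_\circ$. The forward and backward passes have matrices $G_1=I-E^{-1}H$ and $G_2=I-E^{-\top}H$. Since $E+E^\top-H=D$,

$$
T_\omega=G_2G_1=I-M^{-1}H,\qquad M=ED^{-1}E^\top=H+LD^{-1}L^\top.
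$$

The first formula is the Rayleigh quotient for $M^{-1}(M-H)$. The same computation applies to $G_1G_2$, which has the same spectrum, with $L$ and $L^\top$ exchanged. ∎

**Normalization.** Algorithm 1 commutes with translations, which shift $x,y,z,u$ and leave $h$ unchanged. It is also unaffected by moving a linear term from $f$ to $g$. We may therefore assume

$$
x^*=0,\qquad b=0,\qquad g(0)=0,\qquad\Delta(x)=\tfrac12\|x\|_H^2+g(x).
$$

**Relations for one pass.** Fix a pass $n$. Plain letters denote vectors before this pass, and a superscript $+$ denotes vectors after it. The vector $z$ collects the values $z_j$ computed during the pass. Abbreviate

$$
\tau=\tau_{n-1},\quad\tau_+=\tau_n,\quad\nu=\nu_{n-1},\quad\nu_+=\nu_n,\quad\gamma=\gamma_n,\quad a=\nu_+-\nu>0.
$$

The addition formula for $\tanh$ and the identity $\rho=1-t^2$ give

$$
\begin{gathered}
\tau=\gamma(\tau_++t),\qquad1-\gamma=t\gamma\tau_+,\qquad1-\rho\gamma=t\tau,\\
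1-\tau^2=\rho\gamma^2(1-\tau_+^2),\qquad a=\tau_0(\tau-\tau_+)=\tau_0t\gamma(1-\tau_+^2).
\end{gathered}\tag{7}
$$

Define $v=u+\rho h$ and $w=u+h$, so that $v=t^2u+\rho w$ and $w=v+t^2h$. By (7), the updates read

$$
\nu_+x^+=\nu x+az,\quad h^+=\gamma(u-z),\quad v^+=\rho\gamma w+t\tau z,\quad w^+=\gamma v+t\gamma\tau_+z.\tag{8}
$$

We also have

$$
y=\nu x+\tau_0\tau v,\qquad y^+=\nu_+x^++\tau_0\tau_+v^+.\tag{9}
$$

For $n=1$, the first equality in (9) holds by the initialization. Finally, define

$$
R=L_ny^++(D+L_n^\top)y+\eta^{-1}D(z-u).
$$

**Lemma 9.** *We have $y^+-y=\eta^{-1}(z-u-\rho\gamma h)$ and $-R\in\partial g(x^+)$.*

*Proof.* By (7)–(9),

$$
\begin{aligned}
y^+-y&=\tau_0\big[\tau_+(v^+-z)-\tau(v-z)\big]\\
&=\tau_0\gamma\big[\rho\tau_+(u-z+h)-(\tau_++t)(u-z+\rho h)\big]\\
&=\tau_0\gamma\big[-t(1+t\tau_+)(u-z)-t\rho h\big]\\
&=t\tau_0(z-u-\rho\gamma h).
\end{aligned}
$$

Let $\tilde y$ be the running value of $y$ when coordinate $j$ is visited. Optimality of the prox step says that $s_j\in\partial g_j(x_j^+)$, where

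$$
-s_j=\nabla_jf(\tilde y)+\frac{H_{jj}}{\omega\eta}\big(z_j-u_j-(\omega-1)\rho\gamma h_j\big).\tag{10}
$$

On the other hand, $R=Hy+L_n(y^+-y)+\eta^{-1}D(z-u)$. The off-diagonal entries in row $j$ of $L_n$ correspond exactly to the coordinates already visited. Therefore

$$
R_j=\nabla_jf(\tilde y)+(1-1/\omega)H_{jj}(y_j^+-y_j)+\eta^{-1}(2/\omega-1)H_{jj}(z_j-u_j).
$$

Substituting the formula for $y^+-y$ gives $R_j=-s_j$. ∎

**The energy.** With all vectors evaluated after pass $n$, or at initialization for $n=0$, set

$$
Q_n=\|v\|_H^2+2t^2\langle L_nv,h\rangle+t^2\rho\|h\|_D^2,\qquad\Phi_n=\nu_n^2\|x\|_H^2+\tau_0^2(1-\tau_n^2)Q_n.
$$

Minimizing over $h$ and applying Lemma 8 yields

$$
Q_n\ge\|v\|_H^2-\frac{t^2}{\rho}\|L_nv\|_{D^{-1}}^2\ge0.\tag{11}
$$

Expanding $\|v\|_H^2=\|v\|_D^2+2\langle L_nv,v\rangle$ gives two further expressions:

$$
\begin{aligned}
Q_n&=2\langle L_nv,w\rangle+\|v\|_D^2+t^2\rho\|h\|_D^2\\
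&=2\langle L_nv,w\rangle+t^2\|u\|_D^2+\rho\|w\|_D^2.
\end{aligned}\tag{12}
$$

**Lemma 10.** *For any vector $z$, relations (8) and (9) imply $\Phi_n-\Phi_{n-1}=2a\langle z,R\rangle$.*

*Proof.* By (7),

$$
\Phi_n-\Phi_{n-1}=\|\nu_+x^+\|_H^2-\|\nu x\|_H^2+\frac{a\tau_0}{t\gamma}\big(Q_n-\rho\gamma^2Q_{n-1}\big).\tag{13}
$$

Since $\nu_+x^+=\nu x+az$,

$$
\|\nu_+x^+\|_H^2-\|\nu x\|_H^2=2a\big\langle z,\nu_+L_nx^++\nu(D+L_n^\top)x\big\rangle+a^2\|z\|_D^2.\tag{14}
$$

To compute $Q_n-\rho\gamma^2Q_{n-1}$, use the first line of (12) for $Q_n$ and the second for $Q_{n-1}$. The terms containing $L$ are

$$
\begin{aligned}
&2\langle L_nv^+,w^+\rangle-2\rho\gamma^2\langle L_n^\top v,w\rangle\\
&\qquad=2\langle L_nv^+,\gamma v+t\gamma\tau_+z\rangle-2\gamma\langle L_n^\top v,v^+-t\tau z\rangle\\
&\qquad=2t\gamma\big\langle z,\tau_+L_nv^++\tau L_n^\top v\big\rangle.
\end{aligned}\tag{15}
$$

The terms coupling $v$ and $v^+$ cancel because consecutive passes run in opposite directions. The terms containing $D$ are

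$$
\begin{aligned}
&\|\rho\gamma w+t\tau z\|_D^2-\|\rho\gamma w\|_D^2+t^2\rho\gamma^2\big(\|u-z\|_D^2-\|u\|_D^2\big)\\
&\qquad=2t\gamma\langle z,\tau\rho w-t\rho\gamma u\rangle_D+t^2(\tau^2+\rho\gamma^2)\|z\|_D^2\\
&\qquad=2t\gamma\langle z,\tau v-tu\rangle_D+t^2(\tau^2+\rho\gamma^2)\|z\|_D^2.
\end{aligned}\tag{16}
$$

The last step uses $\rho w=v-t^2u$ and $t\tau+\rho\gamma=1$.

Insert (14)–(16) into (13) and use (9):

$$
\Phi_n-\Phi_{n-1}=2a\big\langle z,L_ny^++(D+L_n^\top)y-t\tau_0Du\big\rangle+at\tau_0\,C\,\|z\|_D^2,
$$

where

$$
C=\gamma(1-\tau_+^2)+\frac{\tau^2+\rho\gamma^2}{\gamma}=\gamma\big[1-\tau_+^2+(\tau_++t)^2+1-t^2\big]=2.
$$

Since $t\tau_0=\eta^{-1}$, this is the claimed identity. ∎

*Proof of (3)–(5).* By Lemma 9, $s=-R$ belongs to $\partial g(x^+)$. Convexity and $g(0)=0$ give

$$
a\langle s,z\rangle=\nu\langle s,x^+-x\rangle+a\langle s,x^+\rangle\ge\nu_+g(x^+)-\nu g(x).
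$$

Together with Lemma 10, this shows that

$$
\tfrac12\Phi_n+\nu_ng(x^+)\le\tfrac12\Phi_{n-1}+\nu_{n-1}g(x).\tag{17}
$$

Initially $h=0$ and $v=x^{(0)}$, so

$$
\Phi_0=(\nu_0^2+\tau_0^2\nu_0)\|x^{(0)}\|_H^2=\nu_0\|x^{(0)}\|_H^2.
$$

The quantity in (17) therefore starts at $\nu_0\Delta(x^{(0)})$. By (11) and $\nu_N=1$, its final value is at least $\Delta(\mathcal C_N(x^{(0)}))$. Since $\nu_0=\cosh^{-2}(N\theta)$, this proves (3).

Taking $N=2k$ gives (4). Applying (3) to each cycle gives (5), because the optional step does not increase $\Delta$. ∎

*Proof of (6).* Let $g=0$, so that $R=0$. Write $y^{[n]}$ for $y$ after pass $n$, and $d^{[n]}=(u-z)/\eta$ for the vectors $u,z$ of that pass. Set $d^{[0]}=0$ and $\beta_n=\rho\gamma_n\gamma_{n-1}$. Lemma 9 gives

$$
Dd^{[n]}=L_ny^{[n]}+(D+L_n^\top)y^{[n-1]},\qquad y^{[n]}-y^{[n-1]}=-d^{[n]}-\beta_nd^{[n-1]}.
$$

Let $G_n=-(D+L_n)^{-1}L_n^\top$, which alternates between $G_1$ and $G_2$. Eliminating $d$ yields $y^{[1]}=G_1y^{[0]}$ and

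$$
y^{[n]}=(1+\beta_n)G_ny^{[n-1]}-\beta_ny^{[n-2]}\qquad(n\ge2).
$$

By induction, $\mathcal C_{2K}(x)=y^{[2K]}=P(T_1)x$ for a polynomial $P$ independent of $x$. By (3), the operator norm of $P(T_1)$ induced by $\|\cdot\|_H$ is at most $\varepsilon_K$. The Euclidean norm of $P(T_1)^{k/K}$ is thus at most $\sqrt{\kappa(H)}\,\varepsilon_K^{k/K}$. This matrix commutes with $T_1-I$, which proves (6). ∎

### A.2 Proofs of Propositions 2 and 4

Both examples split the coordinates into two consecutive groups, with no interaction inside a group. In this case,

$$
J=I-\Lambda^{-1}H=\begin{pmatrix}0&J_{12}\\J_{21}&0\end{pmatrix},\qquad T_1=\begin{pmatrix}0&J_{12}J_{21}J_{12}\\0&J_{21}J_{12}\end{pmatrix},\qquad\rho(T_1)=\rho(J)^2.\tag{18}
$$

*Proof of Proposition 2.* Let $S=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, let $e$ be the all-ones vector, and let $r=(S-I)e$. The polynomial

$$
P(\lambda)=\frac\chi\lambda\Big(1-\prod_{i=1}^K(1-\lambda/\lambda_i)\Big)
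$$

has degree $K-1$ and satisfies $P(1)=1$ and $SP(S)=\chi I$.

The $\lambda_i$ are distinct and $r$ has no zero entry. Thus $q\mapsto q(S)r$ is an isomorphism from polynomials of degree less than $K$ onto $\mathbb R^K$. It follows that

$$
P(S)r,\qquad(S-I)S^ir\quad(0\le i\le K-2)
$$

form a basis. Choose $\Gamma\succ0$ making this basis orthogonal, and scale it so that $\Gamma\succ S$. Then $P$ uniquely minimizes $\|q(S)r\|_\Gamma$ among polynomials of degree less than $K$ with $q(1)=1$.

Apply a common orthogonal change of basis to $S,\Gamma,e,r$ so that $\Gamma-S=W^2$ with $W$ positive diagonal. Take $b=0$ and

$$
H=\begin{pmatrix}I&-S^{1/2}W^{-1}\\-W^{-1}S^{1/2}&W^{-2}\end{pmatrix},\qquad V=\begin{pmatrix}S^{1/2}\\W\end{pmatrix}.
$$

The Schur complement $W^{-1}(I-S)W^{-1}$ is positive definite, so $H\succ0$. Here $J_{12}=S^{1/2}W^{-1}$ and $J_{21}=WS^{1/2}$. By (18), $\rho(T_1)=\rho$ and $T_1V=VS$. Moreover, $V^\top V=\Gamma$.

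Start from $x^{(0)}=Ve$. With $q(\lambda)=\sum_ic_i\lambda^{i-1}$, the norm minimized in (2) equals $\|q(S)r\|_\Gamma$. Hence $q=P$ and

$$
x_{\rm e}=VSP(S)e=\chi x^{(0)}.
$$

By homogeneity, every later restart does the same. ∎

If one combines $x^{(0)},\dots,x^{(K-1)}$ in (2) instead, the same construction with $P=1$ gives permanent stagnation.

*Proof of Proposition 4.* Index the variables by $0,\dots,N$, and order them with all odd indices before all even ones. Let

$$
f(x)=\frac12\sum_{i=1}^N\big(x_{i-1}^2+x_i^2-2\sqrt\rho\,x_{i-1}x_i\big)-x_0.
$$

The Hessian is positive definite, and $J$ is $\sqrt\rho$ times a stochastic matrix. By (18), $\rho(T_1)=\rho$.

We claim that after $n$ passes only $x_0,\dots,x_{n-1}$ can be nonzero. This holds for $n=0$. Pass $n+1$ first visits the indices with the parity of $n+1$. Since $x_n$ is still zero, the derivatives observed at indices $i\ge n+1$ vanish. The pass then visits the other parity, and the derivatives at indices $i\ge n+2$ vanish as well. This proves the claim, so the output after $N$ passes has $x_N=0$.

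Since $\sqrt\rho=1/\cosh\theta$, the stationarity equations are

$$
x_0-\frac{x_1}{\cosh\theta}=1,\qquad x_{i-1}+x_{i+1}=2x_i\cosh\theta\quad(0<i<N),\qquad x_{N-1}=x_N\cosh\theta.
$$

Under the constraint $x_N=0$, that constraint replaces the last equation. The two solutions are

$$
x_i^*=\frac{\cosh((N-i)\theta)}{t\sinh(N\theta)},\qquad\hat x_i=\frac{\sinh((N-i)\theta)}{t\cosh(N\theta)}.
$$

At each of them $f$ equals $-x_0/2$. Therefore

$$
\frac{\Delta(x)}{\Delta(0)}\ge1-\frac{\hat x_0}{x_0^*}=1-\tanh^2(N\theta)=\cosh^{-2}(N\theta).\qquad∎
$$

### A.3 Proof of Proposition 5

Consider a cycle from $x$ to $x'$, and let $d=\|x-x^*\|\to0$. The state $(x,y,u,h)=(x^*,x^*,x^*,0)$ is fixed by every coordinate update, whatever the positive step size. The steps stay bounded, proximal maps are nonexpansive, and $\nabla f$ is locally Lipschitz. Hence, throughout the cycle, $x,y,u,z$ stay within $O(d)$ of $x^*$, and $h=O(d)$.

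Formula (10) holds with the diagonal entries used by the cycle. It gives $s_j=-\nabla_jf(x^*)+O(d)$ at every update. For $j\notin\mathcal S$ and small $d$, this subgradient lies in the interior of $\partial g_j(x_j^*)$. Monotonicity of $\partial g_j$ then forces $x_j^+=x_j^*$. Using the subgradient $s$ from the last pass, we also get

$$
\Delta(x')\le\langle\nabla f(x')+s,\,x'-x^*\rangle=O(d^2).\tag{19}
$$

Now suppose that $x\in\operatorname{dom}g$ already lies in $\mathcal A=\{x:x_j=x_j^*\text{ for }j\notin\mathcal S\}$. The coordinates outside $\mathcal S$ then never move, so the cycle acts on $\mathcal A$.

Let $\tilde f$ be the second-order Taylor polynomial of $f$ at $x^*$, and let $\tilde\Delta=\tilde f+g-F(x^*)$. On $\mathcal A$, this is the gap of a problem (1) with Hessian $H_{\mathcal{SS}}$ and minimizer $x^*$. In particular, $\tilde\Delta(x)\ge cd^2$ for some $c>0$.

In (10), replacing $f$ by $\tilde f$ and the diagonal entries used by the cycle by $H_{jj}$ changes the right side by $o(d)$. After normalizing the model as in Section A.1, we thus have $s=-R+o(d)$ and $z=O(d)$. Lemma 10 holds for any $z$, so (17) holds up to $o(d^2)$. Summing over the $N$ passes gives

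$$
\tilde\Delta(x')\le\nu_0\tilde\Delta(x)+o(d^2).
$$

At both $x$ and $x'$ we have $\Delta-\tilde\Delta=o(d^2)$. It follows that $\Delta(x')\le r\Delta(x)$ for small $d$.

Finally, $\Delta$ is convex and grows quadratically near $x^*$ on $\mathcal A$. A sufficiently small sublevel set in $\mathcal A$ therefore lies in the region where this contraction holds, and is invariant. By (19), the first cycle enters that set. ∎

### A.4 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Put $m=\sqrt{2\mu}$, so that $D=mI$ and $L=L_\circ+\frac{1-m}2I$. Using $\|L_\circ\|\le1/2$ and $2\langle L_\circ v,v\rangle=\|v\|_H^2-\|v\|^2$, we get

$$
\|L^\top v\|^2\le\frac{m^2}4\|v\|^2+\frac{1-m}2\|v\|_H^2\le\|v\|_H^2.
$$

Lemma 8 gives $\rho(T_\omega)\le1/(1+m)=\rho$. For this value, $\sinh^2\theta=(1-\rho)/\rho=m$. The claim follows from (3) and $\cosh^{-2}(N\theta)\le4e^{-2N\theta}$. ∎

*Proof of Proposition 7.* Bound (3) with $N=1$ gives

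$$
(1-\rho_*)\Delta(x)\le\mathcal G(x)\le\Delta(x).\tag{20}
$$

Suppose $\theta\le\theta_*$. Then (3) applies to the trial, and $1-\rho_*\ge\tanh^2\theta$. Since $\tanh\theta\ge2\theta/3$ on $(0,1]$,

$$
\mathcal G(x')\le\frac{4e^{-2N\theta}}{\tanh^2\theta}\,\mathcal G(x)\le\frac9{\theta^2}e^{-2N\theta}\mathcal G(x)\le e^{-2(1-\delta)N\theta}\mathcal G(x).
$$

The trial is therefore accepted. As $\rho_*\ge1/2$ implies $\theta_*<1$, every trial has $\theta\ge(1-\delta)\theta_*\ge\frac34\theta_*$.

A trial costs $N+1$ passes, and $N\ge1/\delta$. An accepted trial multiplies $\mathcal G$ by at most

$$
\exp\Big(-2\theta_*\frac{(1-\delta)^2}{1+\delta}(N+1)\Big)\le\zeta_*^{(1-3\delta)(N+1)}.
$$

The rejected trials and the trial in progress use distinct terms of a geometric sequence with ratio $1-\delta$. Their values of $1/\theta$ thus sum to at most $4/(3\delta\theta_*)$. Since $\log(3/\theta)/(\delta\theta)\ge4$, each of them costs at most

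$$
N+1\le\frac{3\log(3/\theta)}{2\delta\theta}\le\frac{3\log(4/\theta_*)}{2\delta\theta}
$$

passes. Together with the initial evaluation of $\mathcal G$, they use at most $n_0$ passes.

At least $n-n_0$ passes therefore belong to accepted trials, and

$$
\mathcal G(x)\le\zeta_*^{(1-3\delta)(n-n_0)}\,\mathcal G(x^{(0)}).
$$

Applying (20) to both sides completes the proof. ∎
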